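# On the Query Complexity of Convex Variance Reduction with Byzantine Workers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Variance reduction is fast because each step touches few terms of a finite sum. Byzantine-robust methods with dimension-free error lose this advantage, since they need a large batch of reports for every gradient estimate. We show that the loss is unnecessary. For an average of $n$ smooth convex functions held by $n$ workers, with any fixed Byzantine fraction below one half, we give an accelerated SVRG method that samples only logarithmically many workers per inner step. It reaches the optimal error up to a constant factor, and its number of gradient queries matches the attack-free lower bound up to logarithms. Under a covariance bound, the method runs in polynomial time. With proximal queries and a small constant Byzantine fraction, the attack-free strongly convex rate needs no heterogeneity assumption away from the optimum.**

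***Index Terms*—Byzantine workers, Variance reduction, Client sampling, Oracle complexity, High-dimensional robustness**

## I. Introduction

Many distributed learning tasks minimize an average of $n$ functions, each known to one worker. If the functions are convex and $L$-smooth and a minimizer lies within distance $D$, accelerated gradient descent reaches accuracy $\gamma$ with $O(n\sqrt\kappa)$ gradient queries, where $\kappa=LD^2/\gamma$. Accelerated versions of the stochastic variance reduced gradient (SVRG) method [2] lower this to $\tilde O(n+\sqrt{n\kappa})$ by sampling the terms [3], [4].

Bulusu, Li and Varshney [1] asked whether the benefits of SVRG survive when an $\alpha$-fraction of the workers is Byzantine. Their method queries every worker at every step and has the same rate as Byzantine SGD [5]. Its analysis also treats each honest gradient as unbiased for the global one. When the local functions differ, some error is unavoidable. The question then is whether the smallest possible error can be reached at the cost of attack-free variance reduction.

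The obstacle is dimension. Honest gradients may be far apart in norm and yet nearly agree in every fixed direction. In a small sample, a Byzantine report that points consistently in one harmful direction therefore looks like an honest report.

**Related Work:** The methods of [6]–[8] reduce the variance inside each worker, and those of [9], [10] add acceleration. All of them contact every worker in every round. Client sampling is studied in [11], [12], without acceleration and with errors governed by the mean squared norm of the gradient differences. Gradient error bounds of that form can exceed the optimal one by a factor of order $\sqrt{\min\{n,d\}}$ in dimension $d$. Dimension-free errors are obtained in [13]–[15] by repeatedly filtering the gradients of the whole data set. The fastest such method that we know [15] makes about $\sqrt\kappa$ passes, or $n\sqrt\kappa$ queries.

We use several earlier ideas. Controlling a cumulative inner product, instead of each gradient error, comes from [5]. Our heterogeneity condition is the resilience of [16]. Regret minimization is applied to robust mean estimation on a fixed batch in [17], [18]. The online filter of [19] hears from every source in every round and relies on fixed identities. The optimization steps are those of [22]–[24]. The new ingredient is a filter that learns the harmful directions across steps and keeps no record of any worker's reliability.

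**Contributions:** Let $\Delta$ measure how far any $\alpha n$ workers can pull the mean gradient, and let $K^2$ bound the variance of the gradients across workers.

- For every $\gamma\ge C\Delta D$, we reach expected error $\gamma$ with
$$\tilde O\Big(\min\Big\{n+\sqrt{nLD^2/\gamma},\ \sqrt{LD^2/\gamma}+K^2D^2/\gamma^2\Big\}\Big)$$
gradient queries (Theorem III.3). For constant $\alpha$, this replaces $n\sqrt\kappa$ by $\tilde O(n+\sqrt\kappa)$.
- For $\mu$-strongly convex local functions, $\tilde O(n+\sqrt{nL/\mu})$ proximal queries reach the optimal distance $O(\Delta/\mu)$, with $\Delta$ measured only at the optimum (Theorem IV.1).
- Error $\Omega(\Delta D)$ is unavoidable. For $\alpha$ below a small constant, the gradient query bound is tight up to logarithms even if nobody lies (Theorem V.1).

## II. System Model

A central node communicates with $n$ workers. Worker $i$ holds a convex $L$-smooth function $f_i:\mathbb R^d\to\mathbb R$. A *query* sends a point $x$ to one worker, and an honest worker returns $\nabla f_i(x)$.

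Before each round, an adversary selects $b=\alpha n\ge1$ workers, who return arbitrary vectors. This set may change from round to round. The adversary knows all the functions and the entire past. After fixing its set, it also sees the current sample and the honest reports. It cannot foresee random draws.

We assume $\alpha\le\alpha_0<1/2$ and that the parameters below are known. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $\alpha_0$.

**Problem Formulation:** We solve
$$\min_x\ f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where the ball $X=\{\|x\|\le D\}$ contains a global minimizer $x^*$. To minimize the average over a fixed honest set instead, assign that average to each Byzantine worker as its true function. If each worker holds $M$ sample functions, as in [1], one may also treat the $nM$ sample functions as the workers.

Let $e_i(x)=\nabla f_i(x)-\nabla f(x)$. Our main condition on a family $(e_i)$ is
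$$\Big\|\sum_{i\in A}e_i\Big\|\le n\Delta\quad\text{for all }|A|\le b.\tag{R}$$
By Cauchy–Schwarz, (R) follows from the covariance condition
$$\frac1n\sum_ie_ie_i^\top\preceq\frac{\Delta^2}{\alpha}I.\tag{C}$$
Both conditions remain true when $\Delta$ is increased. It is therefore enough to reach error $C\Delta D$. We write $\kappa=LD/\Delta$ and assume $\kappa\ge1$.

Put $\rho=2\Delta/\alpha$ and $\psi(a)=(|a|-\rho)_+$. Condition (R) implies
$$\frac1n\sum_i\psi(2\langle e_i,u\rangle)\le4\Delta\quad(\|u\|\le1),\tag{2}$$
$$\sum_{i\in A}\|e_i\|^2\le4n^2\Delta^2\quad(|A|\le b).\tag{3}$$
For (2), fewer than $b$ of the numbers $\langle e_i,u\rangle$ exceed $\Delta/\alpha$, so their sum is at most $n\Delta$. The same holds for $-u$. For (3), every signed sum over $A$ has norm at most $2n\Delta$, and we average its square over random signs.

Finally, let $K^2$ bound $\frac1n\sum_i\|e_i(x)\|^2$ on $X$. By (3), we may assume $K^2\le4n\Del ta^2/\alpha$, that is, $K^2/\Delta^2\le 4n/\alpha$.

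## III. Sampled Byzantine SVRG

In this section (R) holds at every $x\in X$, and we rescale so that $D=1$.

The algorithm has two modes. The *SVRG mode* has epoch length $m=n$ and uses $N=n$. The *plain mode* has no control variate and uses $m=1$ and $N=1+K^2/\Delta^2$. With $\nu=(1/2-\alpha_0)/3$ and $\ell=\log(n\kappa)$, set
$$\theta=\min\Big\{\frac12,\sqrt{\frac m\kappa},\frac m{N\ell}\Big\},\qquad \eta=\min\Big\{\frac1{8L\theta},\frac1{N\Delta}\Big\},$$
$$K_0^2=\frac{4N\Delta^2}{\nu^2\alpha},\qquad \tau=\frac{8\Delta}{\nu^2\alpha},\qquad S=\lceil\ell/\theta\rceil,\qquad T=Sm.$$
Let $k$ be a sufficiently large constant multiple of $\ell$. By (3) in SVRG mode, and by Markov's inequality in plain mode,
$$|\{i:\|e_i(x)\|>K_0\}|\le\nu^2b\quad\text{for all }x\in X.\tag{4}$$

Step $t$ of epoch $s$ has weight $a_t=(\theta/m)(1-\theta)^{S-1-s}$. These weights are nondecreasing and sum to at most one. They are at most $1/H$, where $H=m/\theta\ge N\ell$.

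**Filtering the reports:** At step $t$, the central node holds a *score* $c_t:\mathbb R^d\to[0,\infty)$, constructed in Lemma III.1. Two vectors $g,g'$ are *close* if
$$\|g-g'\|\le2K_0\quad\text{and}\quad c_t(g-g')\le\tau.$$
The node samples one worker and a panel of $k$ workers. A report is *endorsed* if it is close to more than half of the panel's reports.

**Algorithm 1** Sampled Byzantine SVRG

Set $\tilde x^0=z_1=0$. For $s=0,\dots,S-1$:

1. In plain mode, set all $h_i=0$. In SVRG mode, query every worker at $\tilde x^s$. Keep each report that is within $2K_0$ of more than $n/2$ reports, and replace the others by a kept report. Call the results $h_1,\dots,h_n$. Let $\bar h$ be their mean.
2. For $t=sm+1,\dots,(s+1)m$:
   - Set $y_t=\theta z_t+(1-\theta)\tilde x^s$.
   - Draw $i_0,\dots,i_k$ independently and uniformly, and obtain their reports $g_0,\dots,g_k$ at $y_t$. The panel is $i_1,\dots,i_k$.
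   - Let $\hat g_t$ be the first endorsed report among $g_0,\dots,g_k$, or $g_0$ if there is none.
   - For $j=1,\dots,k$, set $w_{tj}=\hat g_t-g_j$ if these two vectors are close, and $w_{tj}=0$ otherwise. Use the $w_{tj}$ to update the score.
   - Set $\zeta_t=\hat g_t-h_{i_0}+\bar h$ and $z_{t+1}=\Pi_X(z_t-\eta\zeta_t)$.
3. Set $\tilde x^{s+1}=(1-\theta)\tilde x^s+\frac\theta m\sum_tz_{t+1}$, summing over the epoch.

Return $\tilde x^S$.

**Updating the score:** The score must be small on honest deviations. It must also account for the harm that accepted reports do in the unknown direction $z_t-x^*$. The next lemma achieves both, at an additive cost free of the dimension.

**Lemma III.1.** *Fix $T,k,W$ and weights $0\le a_t\le1/H$. In round $t$, a point $z_t$ of the unit ball is revealed, a score $c_t$ is chosen, and then arbitrary vectors $w_{t1},\dots,w_{tk}$ of norm at most $W$ are revealed. There is a rule for choosing convex, even scores with $0\le c_t(w)\le\|w\|^2/\rho$ such that:*

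*(a) $\frac1n\sum_ic_t(2e_i)\le8\Delta$ for every family satisfying (R).*

*(b) For all $\|x\|\le1$, with an absolute constant $C$,*
$$\sum_{t,j}\frac{a_t}k\big(|\langle w_{tj},z_t-x\rangle|-5\rho\big)_+\le24\sum_{t,j}\frac{a_t}kc_t(w_{tj})+\frac{CW^2\log(4kT+1)}{\rho H}.$$

*If (a) is required only for families satisfying (C), the rule needs one matrix exponential per round.*

*Proof.* We take $c_t(w)=\psi(\langle w,z_t\rangle)+c_t'(w)$. The first term contributes at most $4\Delta$ to (a), by (2). Moreover,
$$(|\langle w,z_t-x\rangle|-5\rho)_+\le\psi(\langle w,z_t\rangle)+(|\langle w,x\rangle|-4\rho)_+.$$
It remains to control the last term with $c_t'$. The pointwise bound on $c_t$ will follow from $\psi(a)\le a^2/(4\rho)$.

*The rule under (C).* Define
$$M_t=\frac{Ha_t}{kW^2}\sum_jw_{tj}w_{tj}^\top,\qquad \Sigma_t=\sum_{t'<t}M_{t'},$$
$$\Phi_t=T+\operatorname{tr}(e^{\Sigma_t}-I),\qquad Y_t=(e^{\Sigma_t}-I)/\Phi_t,$$
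and let $c_t'(w)=w^\top Y_tw/(4\rho)$. Since $Y_t\succeq0$ and $\operatorname{tr}Y_t\le1$, this term contributes at most $\Delta/2$ to (a).

We have $\operatorname{tr}M_t\le1$, so $e^{M_t}\preceq I+2M_t$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ gives
$$\Phi_{t+1}\le\Phi_t\big(1+2\operatorname{tr}(Y_tM_t)+2/T\big).$$
Hence
$$x^\top\Sigma_{T+1}x\le\log\Phi_{T+1}\le\log T+2+2\sum_t\operatorname{tr}(Y_tM_t).$$
Multiplying by $W^2/(4\rho H)$ proves (b).

*The rule under (R).* We use $c_t'(w)=\mathbb E_{u\sim p_t}\psi(\langle w,u\rangle)$ for a distribution $p_t$ on the unit ball, so (a) follows from (2). To choose $p_t$, we adapt the minimax argument of [20] and the expert construction of [21].

For $\mathbf w=(w_1,\dots,w_k)$, put
$$G(\mathbf w,u)=\frac1k\sum_j\psi(\langle w_j,u\rangle),\qquad G^+(\mathbf w,u)=\frac1k\sum_j(|\langle w_j,u\rangle|-4\rho)_+.$$
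Define continuous functions of the history by backward induction:
$$V_T=\max_{\|u\|\le1}\sum_ta_tG^+(\mathbf w_t,u),\qquad V_{t-1}=\min_p\max_{\mathbf w_t}\big[V_t-24a_t\mathbb E_{u\sim p}G(\mathbf w_t,u)\big].$$
Let $p_t$ attain the minimum. Telescoping shows that (b) holds with additive term $V_0$.

To bound $V_0$, apply the minimax theorem in each round. The action sets are compact and the payoffs are continuous. Thus $V_0$ is the supremum, over finitely supported random sequences $(\mathbf w_t)$, of
$$\mathbb E\Big[V_T-24\sum_ta_t\max_u\mathbb E[G(\mathbf w_t,u)\mid\mathbf w_1,\dots,\mathbf w_{t-1}]\Big].$$
Let $\mathbf w_t'$ be a conditionally independent copy of $\mathbf w_t$ given the past, with no influence on later rounds. By Jensen's inequality, the last display is at most
$$\mathbb E\max_u\sum_ta_t\big[G^+(\mathbf w_t,u)-24G(\mathbf w_t',u)\big].\tag{5}$$

Let $\pi_r(\mathbf w,u)$ be the fraction of indices $j$ with $|\langle w_j,u\rangle|>r$. Summing over $r\in\{\rho,2\rho,4\rho,\dots\}$, we have $G^+\le\sum_r4r\pi_{4r}$ and $2G\ge\sum_rr\pi_{2r}$. So (5) is at most
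$$\sum_r4r\,\mathbb E\sup_u\sum_ta_t\big[\pi_{4r}(\mathbf w_t,u)-3\pi_{2r}(\mathbf w_t',u)\big].\tag{6}$$

Fix $r$. We track a given $u$ by a sequence starting at $u_1=0$. If one of the $2k$ vectors $w$ of round $t$ has $|\langle w,u-u_t\rangle|>r$, set $u_{t+1}=u_t\pm rw/W^2$, with the sign of that inner product. Otherwise set $u_{t+1}=u_t$.

Each update lowers $\|u-u_t\|^2$ by at least $r^2/W^2$, so there are at most $q=W^2/r^2$ updates. An update is specified by a round, an index and a sign. There are therefore at most $(4kT+1)^q$ possible update lists.

For a fixed list, $u_t$ is determined by the earlier rounds. The variables
$$Z_t=Ha_t\pi_{3r}(\mathbf w_t,u_t),\qquad Z_t'=Ha_t\pi_{3r}(\mathbf w_t',u_t)$$
are then conditionally i.i.d. in $[0,1]$. If their conditional mean is $p$, the conditional mean of $e^{Z_t/3-Z_t'}$ is at most
$$\exp\big(p(e^{1/3}-1)-p(1-e^{-1})\big)\le1.$$
Consequently,
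$$\mathbb E\max_{\text{lists}}\sum_t(Z_t-3Z_t')\le3q\log(4kT+1).$$

For the list that tracks $u$, the $t$-th summand in (6) is at most $(Z_t-3Z_t')/H$ in a round without an update. In an update round it exceeds this by at most $4/H$. Since $\sum_r1/r\le2/\rho$, we obtain $V_0\le CW^2\log(4kT+1)/(\rho H)$. ∎

Algorithm 1 uses this lemma with $W=2K_0$. Let $\mathbb E_t$ condition on everything before the draws of step $t$. We define the error terms
$$\epsilon_1=\mathbb E\sum_ta_t|\langle\hat g_t-\nabla f_{i_0}(y_t),z_t-x^*\rangle|,\qquad \epsilon_{2,t}=\mathbb E_t\|\zeta_t-\nabla f(y_t)\|^2,$$
and write
$$\mathcal D_t=f(\tilde x^s)-f(y_t)-\langle\nabla f(y_t),\tilde x^s-y_t\rangle\ge0.$$

**Lemma III.2.** *There is a run that differs from Algorithm 1 only in its choices of $\hat g_t$ and $w_{tj}$, coincides with it with probability at least $1-1/\kappa$, and satisfies*
$$\epsilon_1\le C\Delta,\qquad \epsilon_{2,t}\le4L\mathcal D_t+CN\Delta^2.$$

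*Proof.* Fix a step and write $e_i=e_i(y_t)$. For independent uniform $i,j$, convexity and Lemma III.1(a) give $\mathbb E\,c_t(e_i-e_j)\le8\Delta$. By Markov's inequality and (4), the two true gradients fail to be close with probability at most $3\nu^2\alpha$.

Call a worker *regular* if its true gradient is close to at least $(1-\nu)n$ true gradients. The fraction of irregular workers is at most $3\nu\alpha\le\alpha/2$.

Call the panel *good* if the following hold.

1. At least $(1/2+\nu)k$ members are honest and have $\|e_i\|\le K_0$.
2. Some member is honest and regular.
3. The true gradient of every regular worker is close to more than $k/2$ honest panel reports.

A member qualifies for item 1, or for item 3 with a given worker, with probability at least $1/2+2\nu$. For item 2 the probability is at least $1/4$. By Hoeffding's inequality, the panel is bad with probability at most $(n+2)e^{-ck}\le1/(nT\kappa)$. Here we used that $T$ is polynomial in $n\kappa$.

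The modified run sets $\hat g_t=\nabla f(y_t)$ and $w_{tj}=0$ whenever the panel is bad. We now analyze this run.

With a good panel, $\hat g_t$ is endorsed. It is therefore close to the reports of at least $\nu k$ of the members in item 1. Hence, in all cases,
$$\|\hat g_t-\nabla f(y_t)\|\le3K_0.\tag{7}$$

Let $B_t$ be the event that the panel is bad or that $i_0$ is Byzantine or irregular. Its conditional probability is at most $3\alpha$. Outside $B_t$, the error $\delta_t=\hat g_t-\nabla f_{i_0}(y_t)$ is zero.

*Bound on $\epsilon_1$.* Outside $B_t$, an honest panel member has $w_{tj}\in\{0,e_{i_0}-e_{i_j}\}$. In every case $c_t(w_{tj})\le\tau$. Thus
$$\mathbb E_tc_t(w_{tj})\le8\Delta+4\alpha\tau\le C\Delta.\tag{8}$$

With a good panel, $\delta_t=w_{tj}+e_{i_j}-e_{i_0}$ for at least $\nu k$ indices $j$. With a bad panel, $\delta_t=-e_{i_0}$. Put $v_t=z_t-x^*$. Averaging over those indices, and recalling that $\delta_t=0$ outside $B_t$, gives
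$$|\langle\delta_t,v_t\rangle|\le C\Big[\rho\mathbf 1_{B_t}+\psi(\langle e_{i_0},v_t\rangle)+\frac1k\sum_j\Big(\psi(\langle e_{i_j},v_t\rangle)+(|\langle w_{tj},v_t\rangle|-5\rho)_+\Big)\Big].$$
Since $\|v_t\|\le2$, each $\psi$ term has conditional mean at most $4\Delta$ by (2). We bound the weighted sum of the last terms by Lemma III.1(b) and (8). As $H\ge N\ell$,
$$\epsilon_1\le C\Big(\Delta+\frac{K_0^2\ell}{\rho H}\Big)\le C\Delta.$$

*Bound on $\epsilon_{2,t}$.* In plain mode, (7) gives $\epsilon_{2,t}\le K^2+27\alpha K_0^2\le CN\Delta^2$.

In SVRG mode, the honest workers with $\|e_i(\tilde x^s)\|\le K_0$ form a majority, and their snapshot reports are kept. So every $h_i$ is within $3K_0$ of $\nabla f(\tilde x^s)$, and $h_i=\nabla f_i(\tilde x^s)$ for all but $2b$ indices. By (R),
$$\|\bar h-\nabla f(\tilde x^s)\|\le6\alpha K_0+2\Delta.$$
The vector $(\hat g_t-\nabla f(y_t))-(h_{i_0}-\nabla f(\tilde x^s))$ has norm at most $6K_0$. Except with probability $5\alpha$, it equals $e_{i_0}(y_t)-e_{i_0}(\tilde x^s)$. Convexity and smoothness of the $f_i$ give
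$$\frac1n\sum_i\|e_i(y_t)-e_i(\tilde x^s)\|^2\le\frac1n\sum_i\|\nabla f_i(y_t)-\nabla f_i(\tilde x^s)\|^2\le2L\mathcal D_t.$$
Therefore $\epsilon_{2,t}\le4L\mathcal D_t+C(\alpha K_0^2+\Delta^2)$, as required. ∎

**Theorem III.3.** *Suppose that (R) holds on $X$. In the cheaper of its two modes, Algorithm 1 makes $O(Q\log^3(n\kappa))$ queries, where*
$$Q=\min\{n+\sqrt{n\kappa},\ \sqrt\kappa+K^2/\Delta^2\},$$
*and its output satisfies*
$$\mathbb E[f(\tilde x^S)-f(x^*)]\le C\Delta D.$$
*If (C) holds on $X$, the central node runs in polynomial time. In plain mode, only $f$ needs to be convex and smooth.*

*Proof.* Consider the modified run. Put $\xi_t=\zeta_t-\nabla f(y_t)$, $d_t=\|z_t-x^*\|^2$ and $y_t^+=\theta z_{t+1}+(1-\theta)\tilde x^s$. Smoothness, the projection step and convexity give, in turn,
$$f(y_t^+)\le f(y_t)+\theta\langle\nabla f(y_t),z_{t+1}-z_t\rangle+\frac{L\theta^2}2\|z_{t+1}-z_t\|^2,$$
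$$\langle\zeta_t,z_{t+1}-x^*\rangle\le\frac{d_t-d_{t+1}-\|z_{t+1}-z_t\|^2}{2\eta},$$
$$f(y_t)+\theta\langle\nabla f(y_t),x^*-z_t\rangle\le\theta f(x^*)+(1-\theta)(f(\tilde x^s)-\mathcal D_t).$$
Young's inequality bounds $-\langle\xi_t,z_{t+1}-z_t\rangle$ by $\eta\|\xi_t\|^2+\|z_{t+1}-z_t\|^2/(4\eta)$. Since $\eta\theta L\le1/8$, combining these inequalities yields
$$\begin{aligned}f(y_t^+)-f(x^*)\le{}&(1-\theta)\big(f(\tilde x^s)-f(x^*)-\mathcal D_t\big)\\&+\theta\Big[\frac{d_t-d_{t+1}}{2\eta}-\langle\xi_t,z_t-x^*\rangle+\eta\|\xi_t\|^2\Big].\end{aligned}$$

The control variate $\bar h-h_{i_0}$ has mean zero whatever the table contains, so $\mathbb E_t\xi_t=\mathbb E_t\delta_t$. The term $4L\mathcal D_t$ of Lemma III.2 is absorbed because $4L\eta\theta\le1-\theta$.

Average over each epoch, use Jensen's inequality, and unroll the epochs. As the weights are nondecreasing and $d_t\le4$, we have $\sum_ta_t(d_t-d_{t+1})\le4/H$. Hence
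$$\mathbb E[f(\tilde x^S)-f(x^*)]\le\frac L2e^{-\theta S}+\frac2{\eta H}+\epsilon_1+C\eta N\Delta^2.$$
Every term is at most $C\Delta$. For the second one, use $1/(\eta H)\le8L\theta^2/m+N\Delta/H$.

The actual run differs with probability at most $1/\kappa$, and its error never exceeds $2L$. This adds at most $2\Delta$. The number of queries is
$$O(kT)=O\big(\ell^2(m+\sqrt{m\kappa}+N\ell)\big).\qquad∎$$

**Corollary III.4.** *Suppose that $f$ is $\mu$-strongly convex and that the heterogeneity bounds hold on $\mathbb R^d$. With probability $1-\delta$, a point within $C\Delta/\mu$ of $x^*$ can be found with*
$$\tilde O\big(\min\{n+\sqrt{nL/\mu},\ \sqrt{L/\mu}+K^2/\Delta^2\}\big)$$
*queries. The hidden factors are logarithmic in $n$, $L/\mu$, $\mu D/\Delta$ and $1/\delta$.*

*Proof.* Suppose that a known ball of radius $R\ge C'\Delta/\mu$ contains $x^*$. Apply Theorem III.3 to this ball with parameter $\mu R/C'\ge\Delta$. For large $C'$, strong convexity and Markov's inequality put the output within $R/6$ of $x^*$ with probability at least $2/3$, conditionally on any past.

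Repeat logarithmically many times. By Azuma's inequality, more than half of the outputs are this accurate with high probability. Select an output within $R/3$ of more than half of the outputs. It lies within $R/2$ of $x^*$. Recenter and iterate. ∎

## IV. Heterogeneity at the Optimum Only

Attack-free variance reduction needs no global bound on gradient differences. We recover this property when workers can solve local problems.

In a *proximal query*, the central node sends a point $z$, a step $\eta>0$ and a closed convex penalty $\Omega$. An honest worker returns
$$g=\arg\min_v\Big\{f_i^*(v)-\langle z,v\rangle+\frac\eta2\|v\|^2+\Omega(v)\Big\},\tag{9}$$
where $f_i^*$ is the convex conjugate. This is the gradient of $f_i$ at the solution of a regularized local problem. For $\Omega=0$, that solution is the usual proximal point.

We use the score as the penalty. An honest report with a large score then brings enough progress to pay for it. The idea of letting workers evaluate their functions at separate, coupled points appears in [25].

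**Theorem IV.1.** *There are absolute constants $c,C>0$ with the following property. Let every $f_i$ be $\mu$-strongly convex and $L$-smooth, and let $\alpha\le c$. Assume (R) only for the family $g_i^*=\nabla f_i(x^*)$. Then*
$$\tilde O\big(n+\sqrt{nL/\mu}\big)$$
*proximal queries, one per round, give a point within $C\Delta/\mu$ of $x^*$ with probability $1-\delta$. The hidden factors are as in Corollary III.4.*

*Proof.* As in Corollary III.4, it suffices to start from a ball of radius $R\ge C\Delta/\mu$ containing $x^*$ and to return a point at expected distance at most $R/18$.

Translate and rescale so that this is the unit ball and $\mu=1$. Increase $\Delta$ to a small absolute constant, fixed at the end, and assume $\alpha\le\Delta$. Then $\rho\ge2$. The constants $C$ below do not depend on $\Delta$. Increase $L$ to $n$ if it is smaller, and set
$$\eta=1/\sqrt{nL}\le1/n,\qquad \beta=\sqrt\Delta,\qquad K_0=2\sqrt b\,\rho.$$
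Choose $T=\tilde O(\sqrt{nL})$ with $T\ge1/(\eta\Delta)$ and $T\ge n\log(4T+1)$.

*One run.* We use the Point-SAGA step [24]. Start from $x_1=0$ and a table with $\|h_i\|\le2K_0$. Apply Lemma III.1 with $k=1$, $W=2K_0$, $a_t=1/T$ and the points $x_t$. Let
$$E_t=\{v:\|v\|\le2K_0,\ c_t(v)\le3\rho\}.$$
Let $\Omega_t$ equal $24c_t$ on $E_t$ and $+\infty$ elsewhere.

Draw $i$ uniformly and send the query (9) with $z=x_t+\eta(h_i-\bar h)$ and $\Omega=\Omega_t$. Let $g_t$ be the report, replaced by $0$ if it lies outside $E_t$. Put $x_t^+=z-\eta g_t$, and let $x_{t+1}$ be its projection onto the unit ball. Set $h_i\leftarrow g_t$ and $w_{t1}=g_t$.

Define
$$\Psi_t=\eta^2\sum_j\|h_j-g_j^*\|^2,\qquad P_t=\langle g_t-g_i^*,x_t^+-x^*\rangle,$$
where $\Psi_t$ uses the table before step $t$. Then
$$\mathbb E_t\Psi_{t+1}=(1-1/n)\Psi_t+\eta^2\mathbb E_t\|g_t-g_i^*\|^2.\tag{10}$$
We also have
$$x_t^+-x^*+\eta(g_t-g_i^*)=x_t-x^*+\eta(h_i-g_i^*-\bar h).$$
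The last term has mean zero and second moment at most $\Psi_t/n$. Squaring, using (10) and telescoping gives
$$2\eta\sum_t\mathbb EP_t\le1+\Psi_1.\tag{11}$$

We compare $P_t$ with
$$A_t=\beta\|x_{t+1}-x^*\|+\frac1{2L}\|g_t-g_i^*\|^2+24c_t(g_t).$$
Call the step *good* if $i$ is honest, $\|g_i^*\|\le K_0$ and $c_t(2g_i^*)\le4\rho$. By (3) and Lemma III.1(a), at most $3b$ choices of $i$ are bad.

*Good steps.* Let $y=\nabla f_i^*(g_t)$. Optimality in (9) gives $x_t^+-y\in\partial\Omega_t(g_t)$. Put $g'=g_i^*+\beta u$, where $u$ is a unit vector along $x_t^+-y$. By convexity and the pointwise bound on the score,
$$c_t(g')\le\tfrac12c_t(2g_i^*)+\Delta\le3\rho.$$
Also $\|g'\|\le2K_0$, so $g'\in E_t$. The subgradient inequality at $g'$ yields
$$\langle g_t-g_i^*,x_t^+-y\rangle\ge\beta\|x_t^+-y\|+24c_t(g_t)-12c_t(2g_i^*)-24\Delta.$$
Since $g_t=\nabla f_i(y)$, strong convexity and smoothness give
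$$\langle g_t-g_i^*,y-x^*\rangle\ge\frac12\|y-x^*\|^2+\frac1{2L}\|g_t-g_i^*\|^2.$$
Adding these and using $a^2/2\ge\beta a-\Delta/2$, we obtain
$$P_t\ge A_t-12c_t(2g_i^*)-25\Delta.\tag{12}$$

*Bad steps.* Here we use only $g_t\in E_t$ and $\|x_t^+-x_t\|\le6\eta K_0$. Since $\eta$ and $1/L$ are at most $1/n$,
$$\begin{aligned}P_t\ge A_t&-\big(|\langle g_t,x_t-x^*\rangle|-5\rho\big)_+-\psi(\langle g_i^*,x_t-x^*\rangle)\\&-C\Big(\rho+\frac{K_0^2+\|g_i^*\|^2}n\Big).\end{aligned}\tag{13}$$

By (3), the last term of (13), restricted to bad steps, has mean at most $C\Delta$. The same bound holds for the $\psi$ term, by (2), and for $c_t(2g_i^*)$, by Lemma III.1(a).

By Lemma III.1(b), the terms $24c_t(g_t)$ in $A_t$ cover the remaining positive parts in (13), up to $C\Delta$ per step on average. Combining with (11),
$$\frac1T\sum_t\mathbb E\Big[\beta\|x_{t+1}-x^*\|+\frac{\|g_t-g_i^*\|^2}{2L}\Big]\le\Delta\Big(\frac{\Psi_1}2+C\Big).\tag{14}$$

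*Preparing the table.* Sum (10), and use (14), $n\eta^2=1/L$ and $n/T\le\Delta$. For small $\Delta$,
$$\frac1T\sum_t\mathbb E\Psi_t\le2\Delta\Psi_1+C\Delta\le\frac{\Psi_1+1}2.$$
The zero table has $\Psi_1\le n$ by (3). Make $\lceil\log_2n\rceil$ runs, each passing to the next the table from a uniformly random step. The resulting table has $\mathbb E\Psi_1\le2$.

In one further run, (14) shows that the average iterate is at expected distance at most $C\sqrt\Delta$ from $x^*$. This is at most $1/18$ when the constant $\Delta$ is small enough. ∎

## V. Lower Bounds

We consider arbitrary randomized algorithms whose gradient queries and output lie in $X$. The first part below is the usual indistinguishability argument [27]. The second adapts the constructions of [4], [26] to our heterogeneity constraints.

**Theorem V.1.** *Consider instances that satisfy (C) and have variance at most $K^2\le4n\Delta^2/\alpha$.*

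*(a) If $\Delta\le\min\{LD,\sqrt\alpha K\}$, every algorithm has expected error at least $\Delta D/2$ on some instance.*

*(b) For each $C_1\ge1$ there is $c>0$ such that the following holds when $\alpha\le c$, $\kappa\ge1/c$ and $d$ is large enough. Guaranteeing expected error $C_1\Delta D$ requires $cQ$ queries, even if all workers answer honestly.*

*Proof.* (a) Take $d=1$ and $\lambda=\Delta/D$. Honest workers hold $\lambda x^2/2$. The $b$ Byzantine workers hold $\lambda x^2/2\mp(\Delta/\alpha)x$, with a common sign, and answer as the honest workers do. The variance is at most $\Delta^2/\alpha$.

The two instances give identical answers and have minimizers $\pm D$. Their average error at any point is at least $\lambda D^2/2$. Taking $\lambda=\mu$ instead shows that the distance $\Delta/\mu$ in Corollary III.4 and Theorem IV.1 is optimal.

(b) Set $D=1$ and $\gamma=C_1\Delta$. Given integers $q\ge1$ and $1\le r\le n$, form $r$ groups of $\lfloor n/r\rfloor$ workers. Together they contain a fraction $p\ge1/2$ of the workers.

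Give each group $q$ secret coordinates. Each is chosen independently and uniformly from its own large block of coordinates. Put $\varepsilon=1/(2\sqrt{qr})$ and $\iota=\varepsilon/(5q)$.

*Chain instance.* Let $\varphi$ be the $L$-smooth Moreau envelope of
$$v\mapsto G\max_{j\le q}\big(\varepsilon(2-j/q)-v_j\big)_+,\qquad G=32\gamma\sqrt{qr}.$$
Each group holds $\varphi$ applied to its secret coordinates. Ungrouped workers hold zero. The minimum of $f$ is zero and is attained in $X$.

Suppose that $320\gamma q^2r\le L$, which means $G/L\le\iota$. The proximal point defining $\varphi(v)$ is then within $\iota$ of $v$. Successive thresholds differ by $5\iota$. So if $|v_{j'}|\le\iota$ for all $j'\ge j$, the terms after $j$ are inactive, and the answer depends only on the first $j$ secret coordinates.

Run the algorithm while answering the $j$-th query to a group with the function truncated after term $j$. Each query, and the output, is independent of the coordinates not yet revealed. A point of $X$ has at most $\iota^{-2}$ entries larger than $\iota$ in absolute value. For large blocks, with probability above $1/2$, no such entry falls on an unrevealed secret coordinate. On that event, all answers are the true ones.

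With at most $qr/2$ queries, at least half of the groups receive fewer than $q$ queries. Each such group has $\varphi\ge G(\varepsilon-\iota)-G^2/(2L)\ge G\varepsilon/2$ at the output. The error on the event above is thus at least $G\varepsilon/8=2\gamma$, and the expected error exceeds $\gamma$.

Different groups have orthogonal gradients. Hence the variance is at most $G^2$ and the covariance is at most $(G^2/r)I$. For a small $c'=c'(C_1)$, the instance is therefore admissible when
$$q^2r\le c'\kappa,\qquad qr\le c'K^2/\Delta^2,\qquad q\le c'/\alpha.$$
For $r=1$ the workers are identical, so only the first condition is needed. This gives $\Omega(\sqrt\kappa)$ queries. For $r=n$, we get $\Omega(\min\{K^2/\Delta^2,\sqrt{n\kappa}\})$ whenever this minimum exceeds a large constant times $n$. Here we used $K^2/\Delta^2\le4n/\alpha$.

*Linear instance.* Take $q=1$ and $\lambda=32\gamma\le L$. Every worker holds $\lambda\|x\|^2/2$. Grouped workers subtract $\lambda\sqrt r/p$ times their secret coordinate. The minimizer has value $1/\sqrt r$ on each secret coordinate.

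After at most $r/2$ queries, half of these coordinates are unrevealed. As before, the error exceeds $2\gamma$ with probability above $1/2$. The covariance is at most $4\lambda^2I$ and the variance is at most $4\lambda^2r$. Since $\alpha\le c$, we may take $r$ of order $\min\{n,K^2/\Delta^2\}$, unless this quantity is bounded by a constant.

The largest of the three lower bounds is $\Omega(Q)$. ∎

## VI. Conclusion

Byzantine workers limit the accuracy of convex finite-sum optimization. Above that limit, they change its worst-case query complexity by at most logarithmic factors. The saving comes from learning the harmful directions over the whole run, so that no single gradient estimate needs to be accurate.

Some limitations remain. The score under (R) comes from a game that we do not know how to solve efficiently, and our polynomial-time claim requires (C). Theorem IV.1 assumes a small constant Byzantine fraction, and it counts neither the local computation nor the cost of sending the penalty. Whether its rate can be achieved with gradient queries alone is open.
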